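\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of the Utility Bound for Linear Regression under Noisy Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The owner of a sensitive dataset can let an untrusted party fit a linear model by releasing only noisy random mixtures of the records. Showkatbakhsh, Karakus and Diggavi bounded the relative objective error of the resulting model. We give a short, self-contained proof of their bound, in a stronger form and with explicit constants. The proof evaluates a ridge objective at one point and solves a regression in one variable. It needs no sketching theorem, no estimate of random singular values and no Wishart calculus. We also prove their bound for additive noise by a direct argument. Two corrections are needed along the way. The tolerance parameter in the projection bound must be bounded above, and their noise level for projections does not ensure mutual-information differential privacy (MI-DP). We give a noise level that does. Our error bound holds at every noise level, so it covers both choices.
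\end{abstract}

\section{Introduction}

A party that trains a model does not always need to see the records behind it. For linear regression it may be enough to see a noisy copy of the data matrix, or a small number of noisy Gaussian combinations of its rows. Showkatbakhsh, Karakus and Diggavi \cite{SKD} studied how much accuracy these two releases cost, with privacy measured by MI-DP \cite{CY}.

Their main result \cite[Theorem 2]{SKD} bounds the relative error for random projections. Its proof views the mechanism as a sketch of ridge regression and writes the error as a product of four ratios. One ratio is at most $1$. Two are estimated from the singular value decomposition of the ridge solution. The remaining one is controlled by a theorem of Pilanci and Wainwright \cite{PW}, which rests on empirical process theory.

This paper makes three contributions. First, we prove that result from basic properties of Gaussian vectors (Theorem~\ref{thm:rp}). We split the ridge residual into a fixed part and an orthogonal random part. The fixed part is bounded by trying a scalar multiple of the least squares solution, so the ridge solution is never computed. Each coordinate of the random part is the slope of a one-variable regression, which identifies its law, and Markov's inequality finishes the proof. Second, we prove the additive noise bound (Theorem~\ref{thm:an}) without the perturbation theorem of Wedin \cite{Wedin} that is used in \cite{SKD}. Third, we show that the privacy claim \cite[Lemma 2]{SKD} can fail when features are correlated, and we repair it (Lemma~\ref{lem:rp}).

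\noindent\textbf{Related work.}
There are two established alternatives to \cite{PW} for the sketching step. The subspace embedding approach \cite{Sarlos} controls the sketch uniformly over a subspace, which for Gaussian matrices is usually done with a net or a comparison inequality. The distributional approach conditions on the sketched design and then averages over an inverse Wishart matrix. In this way Ahfock, Astle and Richardson \cite{AAR} showed that the sketched solution has a multivariate Student law. The corresponding ratio of chi-squared variables appears for Gaussian regression in \cite{BF}. Bartan and Pilanci \cite{BP} computed the mean error and proved concentration through quadratic forms and the Stieltjes transform. Epperly and Webber \cite{EW} extended the formula for the mean to other embeddings.

The closest of these to our argument are \cite{AAR,BP}. The law \eqref{eq:law} below is the one found in \cite{AAR}, and both works use the independence of the sketched design and the sketched residual. We reach this law without forming a random Gram matrix, by combining the partialling-out device of Frisch and Waugh \cite{FW} with the Cram\'er--Wold principle \cite{CW}. Projecting one Gaussian column away from the others is also a textbook step in deriving the law of Hotelling's statistic. The ridge interpretation and the coherent channel bound are taken from \cite{SKD}. Our contribution is the short route through these ingredients, together with the test point that replaces the ridge calculations. Regarding privacy, the guarantees in \cite{BBDS,Sheffet,Lev} depend on the least singular value of the data, and so they already account for the correlations behind our counterexample.

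\noindent\textbf{Paper organization.}
Section II fixes the setting and Section III states the results. Section IV contains complete proofs, with the main one in Section IV-B. Section V shows why the two corrections are necessary.

\section{Formulation and Background}

Let $X\in\R^{n\times d}$, $n>d$, have full column rank and entries in $[-1,1]$, and let $y\in\R^n$. Write $\ts$ for the minimizer of $g(\theta):=\|X\theta-y\|^2$. Since $X\ts-y$ is orthogonal to the columns of $X$,
\begin{align}
g(\theta)=g(\ts)+\|X(\theta-\ts)\|^2. \label{eq:pyth}
\end{align}
The \emph{relative error} of an estimate $\hat\theta$ is $\eta:=g(\hat\theta)/g(\ts)$. Statements about $\eta$ assume $g(\ts)>0$, as is implicit in \cite{SKD}. In statements about privacy, $y$ and the noise level are fixed and public. Logarithms are to base $2$ unless written $\ln$.

\begin{definition}[MI-DP \cite{CY}]
A mechanism $M$ is $\epsilon$-MI-DP on a class of data matrices if
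\[
I\big(X_{i,j};M(X)\mid X^{-(i,j)}\big)\le\epsilon
\]
for all $i,j$ and every law of $X$ on that class. Here $X^{-(i,j)}$ lists the entries other than $X_{i,j}$.
\end{definition}

The next two standard facts are used for privacy and for additive noise, respectively. Theorem~\ref{thm:rp} needs neither.

\begin{proposition}[Gaussian channel {\cite[Ch.~9]{CT}}]\label{prop:ch}
If $|x|\le1$ and $Z\sim\cN(0,\tau^2)$ is independent of $x$, then $I(x;\gamma x+Z)\le\frac12\log(1+\gamma^2/\tau^2)$ for every constant $\gamma$.
\end{proposition}

\begin{proposition}[See {\cite[Theorem II.13]{DS}}]\label{prop:norm}
If $N\in\R^{n\times d}$ has i.i.d.\ $\cN(0,1)$ entries, its spectral norm satisfies $\Pr[\|N\|>\sqrt n+\sqrt d+t]\le\exp(-t^2/2)$ for $t>0$.
\end{proposition}

\noindent\textbf{Notation.}
The singular values of $X$ are $\sigma_i(X)$. We set
\[
s:=\sigma_{\min}(X),\quad \kappa:=\frac{\sigma_{\max}(X)}{s},\quad
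r:=\frac{\|X\ts\|}{\|X\ts-y\|}.
\]
For $i\le n$ and $j\le d$, delete row $i$ of $[X\ y]$ and consider column $j$ of what remains. Let $f(X)$ be the minimum, over $i$ and $j$, of the norm of this column. Let $\varphi(X,y)$ be the minimum of its distance to the span of the other $d$ columns. The quantity used in \cite{SKD} is $f$, and clearly $\varphi\le f$.

\section{Privacy-Utility Trade-off}

Throughout, $S$ and $N$ are independent matrices with i.i.d.\ $\cN(0,1)$ entries, drawn independently of the data.

\subsection{Additive Gaussian Noise}

The first mechanism releases $X_{AN}:=X+\sigma N$. It is $\epsilon$-MI-DP for $\sigma^2=1/(2^{2\epsilon}-1)$ (Lemma~\ref{lem:an}). Let $\theta_{AN}$ minimize $\|X_{AN}\theta-y\|$, and let $\eta_{AN}$ be its relative error.

\begin{theorem}[Additive Noise]\label{thm:an}
Let $\sigma,\delta>0$ and $\Delta:=\sigma(\sqrt n+\sqrt d)/\sigma_{\max}(X)$. Suppose $\rho:=\kappa(\Delta+\delta)<1$. With probability at least $1-\exp(-\sigma_{\max}^2(X)\delta^2/(2\sigma^2))$,
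\[
\eta_{AN}\le 1+\Big(\frac{\rho(1+r)}{1-\rho}\Big)^2
\le\Big(1+\frac{\rho(\kappa+r)}{1-\rho}\Big)^2 .
\]
\end{theorem}

The last expression is the bound of \cite[Theorem 1]{SKD}.

\subsection{Gaussian Random Projections}

The second mechanism takes $S\in\R^{n'\times n}$ and $N\in\R^{n'\times d}$ and releases
\[
X_{RP}:=SX+\sigma N,\qquad y_{RP}:=Sy .
\]
Let $\theta_{RP}$ minimize $\|X_{RP}\theta-y_{RP}\|$, and let $\eta_{RP}$ be its relative error. The noise levels of interest have the form
\begin{align}
\sigma^2=\Big(\frac{n'}{2^{2\epsilon}-1}-\varphi_0^2\Big)_+ . \label{eq:noise}
\end{align}
The choice in \cite{SKD} is $\varphi_0=f(X)$, which can fail to be private (Section V-A). Any public lower bound $\varphi_0\ge0$ on $\varphi(X,y)$ does give $\epsilon$-MI-DP (Lemma~\ref{lem:rp}). The following theorem applies to both choices. Put
\begin{gather*}
k:=n'-d+1,\qquad q:=\frac{\sigma^2}{s^2+\sigma^2},\\
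l_1:=\sigma^2\Big(\max_i\frac{\sigma_i(X)}{\sigma_i^2(X)+\sigma^2}\Big)^2r^2,
\qquad l_2:=qr .
\end{gather*}

\begin{theorem}[Random Projection]\label{thm:rp}
For all $n'\ge d$, $\sigma\ge0$ and $t>0$,
\begin{align}
\Pr\big[\eta_{RP}>(1+t)(1+qr^2)\big]\le \frac{2^{d/2}}{(1+t/2)^{k/2}}. \label{eq:tail}
\end{align}
In particular, if $\sqrt{4d/n'}\le\delta\le1$, then with probability at least $1-2^{-n'\delta^2/4}$,
\begin{align}
\eta_{RP}&\le(1+2\delta^2)(1+l_1+l_2^2)\nonumber\\
&\le(1+\delta)^2(1+l_1)(1+l_2)^2. \label{eq:main}
\end{align}
\end{theorem}

The last line is the bound of \cite[Theorem 2]{SKD}, which is stated there for $\delta\ge\sqrt{c_0d/n'}$ with failure probability $c_1\exp(-c_2n'\delta^2)$ and unspecified constants. We obtain $c_0=4$, $c_1=1$ and $c_2=(\ln2)/4$.

\begin{remark}
No upper limit on $\delta$ is printed in \cite{SKD}, but the result it invokes is proved for $\delta\in(0,1)$ \cite[Theorem 1]{PW}. For any fixed $D\ge1$, applying Theorem~\ref{thm:rp} to $\delta/D$ extends the last line of \eqref{eq:main} to $\delta\le D$, with $c_0=4D^2$ and $c_2=(\ln 2)/(4D^2)$. No constants work for all $\delta$ (Section V-B).
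\end{remark}

\section{Proofs}

For each mechanism we treat privacy first and the relative error second. The two parts are logically independent.

\subsection{Theorem 1}

\begin{lemma}[{\cite[Lemma 1]{SKD}}]\label{lem:an}
For $\sigma^2=1/(2^{2\epsilon}-1)$, the release $X_{AN}$ is $\epsilon$-MI-DP.
\end{lemma}
\begin{proof}
Given $X^{-(i,j)}$, the other entries of $X_{AN}$ are independent of $(X_{i,j},N_{i,j})$. Apply Proposition~\ref{prop:ch} to $X_{i,j}+\sigma N_{i,j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
By Proposition~\ref{prop:norm} with $t=\sigma_{\max}(X)\delta/\sigma$, we have $\|\sigma N\|\le\rho s$ with the stated probability. On this event $\|\sigma Nv\|\le\rho\|Xv\|$ for every $v$. Put
\[
e:=X\ts-y,\quad z:=Xv,\quad w:=X_{AN}v,
\]
where now $v:=\theta_{AN}-\ts$. We may assume $z\ne0$. Since $\|w-z\|\le\rho\|z\|$, we have $\|w\|\ge(1-\rho)\|z\|$, and the angle between $w$ and $z$ has sine at most $\rho$. As $e\perp z$, it follows that $|\ip{w}{e}|\le\rho\|w\|\|e\|$.

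The residual $X_{AN}\theta_{AN}-y=w+e+\sigma N\ts$ is orthogonal to $w$. Therefore
\[
\|w\|^2=-\ip{w}{e}-\ip{w}{\sigma N\ts}\le\rho(1+r)\|w\|\|e\| .
\]
Thus $\|z\|/\|e\|\le\rho(1+r)/(1-\rho)$, while $\eta_{AN}=1+\|z\|^2/\|e\|^2$ by \eqref{eq:pyth}. The second inequality of the theorem holds because $\kappa\ge1$.
\end{proof}

\subsection{Theorem 2}

Following \cite{SKD}, write the release as $(TA,Tb)$, where
\[
T:=[S\ \ N],\qquad A:=\begin{bmatrix}X\\ \sigma I_d\end{bmatrix},\qquad
b:=\begin{bmatrix}y\\0\end{bmatrix}.
\]
The entries of $T$ are i.i.d.\ $\cN(0,1)$. Hence $Tv\sim\cN(0,\|v\|^2I_{n'})$ for fixed $v$, and the restrictions of $T$ to fixed, mutually orthogonal subspaces are independent.

\begin{lemma}\label{lem:rp}
Fix $\varphi_0\ge0$ and choose $\sigma$ by \eqref{eq:noise}. Then $(X_{RP},y_{RP})$ is $\epsilon$-MI-DP on the class $\{X:\varphi(X,y)\ge\varphi_0\}$.
\end{lemma}
\begin{proof}
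Condition on every entry except $x:=X_{i,j}$. Let $u_i$ be the $i$th coordinate vector of $\R^{n+d}$. Let $W$ be spanned by $u_i$ and the columns of $[A\ b]$ other than the $j$th. Write the $j$th column as $xu_i+w'+w$ with $w'\in W$ and $w\perp W$. None of $W,w',w$ depends on $x$. Coordinate $n+j$ of $w$ equals $\sigma$. By the definition of $\varphi$, its coordinates in $\{1,\dots,n\}\setminus\{i\}$ have norm at least $\varphi_0$. So $\|w\|^2\ge\sigma^2+\varphi_0^2$.

The release is a function of $T|_W$ and $x\,Tu_i+Tw$, and $x$, $T|_W$, $Tw$ are independent. Given $T|_W$, the vector $Tu_i$ is known, and only the component of $x\,Tu_i+Tw$ along it carries information about $x$. By Proposition~\ref{prop:ch} and Jensen's inequality, the mutual information is at most
\[
\E\,\tfrac12\log\Big(1+\frac{\|Tu_i\|^2}{\|w\|^2}\Big)
\le\tfrac12\log\Big(1+\frac{n'}{\sigma^2+\varphi_0^2}\Big)\le\epsilon .\qedhere
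\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rp}]
Let $V$ be the column space of $A$. It has dimension $d\le n'$, so $T$ is almost surely injective on $V$ and $\theta_{RP}$ is unique. Let $e$ be the projection of $-b$ onto $V^\perp$, a deterministic vector. Then $A\theta_{RP}-b=e+z$ with $z\in V$, and
\begin{align}
g(\theta_{RP})\le\|A\theta_{RP}-b\|^2=\|e\|^2+\|z\|^2. \label{eq:split}
\end{align}

\emph{The fixed part.} We have $\|e\|^2\le\|A\theta-b\|^2=g(\theta)+\sigma^2\|\theta\|^2$ for every $\theta$. Take $\theta=(1-q)\ts$. By \eqref{eq:pyth}, $\|\ts\|\le\|X\ts\|/s$ and $\sigma^2(1-q)=qs^2$,
\begin{align}
\frac{\|e\|^2}{g(\ts)}\le1+q^2r^2+q(1-q)r^2=1+qr^2. \label{eq:fixed}
\end{align}

\emph{The random part.} Fix a unit vector $u\in V$ and let $V_0:=V\cap u^\perp$. Let $a$ be the component of $Tu$ orthogonal to $TV_0$. The objects $T|_{V_0}$, $Tu$ and $Te$ are independent, and $TV_0$ has codimension $k$ in $\R^{n'}$. So $\|a\|^2\sim\chi^2_k$, and $a$ is independent of $Te$. The least squares residual $T(e+z)$ is orthogonal to $TV$, which contains $a$. Since $z-\ip uz u\in V_0$, this gives
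\[
0=\ip{a}{T(e+z)}=\ip{a}{Te}+\ip uz\|a\|^2 .
\]
Given $a$, therefore, $\ip uz\sim\cN(0,\|e\|^2/\|a\|^2)$.

Now let $\xi$ be a standard Gaussian vector in $V$, and let $Q\sim\chi^2_k$ be independent of it. We have shown that $z$ and $\|e\|\xi/\sqrt Q$ have the same law along every $u$. Their characteristic functions then agree, so
\begin{align}
z\ \overset{\text{law}}{=}\ \|e\|\,\xi/\sqrt Q . \label{eq:law}
\end{align}
Recall that $\E\exp(\lambda\chi^2_m)=(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. By Markov's inequality,
\[
\Pr\big[\|z\|^2>t\|e\|^2\big]\le\E\exp\Big(\frac{\|\xi\|^2-tQ}{4}\Big)
=\frac{2^{d/2}}{(1+t/2)^{k/2}} .
\]
With \eqref{eq:split} and \eqref{eq:fixed}, this proves \eqref{eq:tail}.

\emph{The constants.} In \eqref{eq:fixed} we have $q^2r^2=l_2^2$ and $q(1-q)r^2=\sigma^2s^2r^2/(s^2+\sigma^2)^2\le l_1$. Take $t=2\delta^2$. For $\delta\le1$ we have $1+2\delta^2\le(1+\delta)^2$ and $1+\delta^2\ge2^{\delta^2}$. So \eqref{eq:main} fails with probability at most
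\[
2^{(d-k\delta^2)/2}\le2^{(2d-n'\delta^2)/2}\le2^{-n'\delta^2/4},
\]
where the last step uses $4d\le n'\delta^2$.
\end{proof}

\section{Counterexamples}

\subsection{The noise level based on $f$}

Lemma 2 of \cite{SKD} asserts that $X_{RP}$ is $\epsilon$-MI-DP under \eqref{eq:noise} with $\varphi_0=f(X)$, on the class of matrices whose value of $f$ is at least $f(X)$. Its proof discards the columns of $X_{RP}$ that do not contain the protected entry, treating them as conditionally independent. However, all the columns share $S$.

Fix any $\epsilon>0$ and $n'\ge1$. Take $d=2$ and $n>n'$ with $n-2\ge n'/(2^{2\epsilon}-1)$. For $0<x\le1$, let $X$ have first row $(x,0)$ and all other rows $(1,1)$. Each such matrix has full rank and $f^2(X)=n-2$, so the prescribed noise is $\sigma=0$. The two entries in the first row of $X_{RP}=SX$ differ by $xS_{1,1}$. An observer can thus compute $\ln x+Z$, where $Z:=\ln|S_{1,1}|$ has finite differential entropy $h(Z)$. If $\ln x$ is uniform on $[-L,0]$, then
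\begin{align*}
I\big(X_{1,1};X_{RP}\mid X^{-(1,1)}\big)&\ge h(\ln x+Z)-h(Z)\\
&\ge\log L-h(Z).
\end{align*}
This exceeds $\epsilon$ for large $L$. These matrices have $\varphi=0$, so Lemma~\ref{lem:rp} adds the full amount of noise to them. For $d=1$ we have $\varphi(X,0)=f(X)$, and Lemma~\ref{lem:rp} with $y=0$ recovers the claim of \cite{SKD}.

\subsection{Unbounded tolerance}

Let $n'\ge d$ and $\sigma=0$, as the noise level of \cite{SKD} prescribes for the matrices above. Then $l_1=l_2=0$, $\|e\|^2=g(\ts)$, and \eqref{eq:split} is an equality. By \eqref{eq:law}, $\eta_{RP}$ has the law of $1+\|\xi\|^2/Q$. For $t\ge1$, the chi-squared density gives
\[
\Pr[\eta_{RP}>1+t]\ge\Pr[\|\xi\|\ge1]\,\Pr[Q<1/t]\ge c\,t^{-k/2},
\]
where $c>0$ depends only on $d$ and $k$. Taking $1+t=(1+\delta)^2$ shows that no failure bound $c_1\exp(-c_2n'\delta^2)$ with $c_2>0$ can hold for all large $\delta$. It also shows that the exponent $k/2$ in \eqref{eq:tail} cannot be increased.

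\end{document}
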